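# The Number of Operators in Complete Linear Closures of Separation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuravlev's completeness theorem concerns recognition operators defined by a piecewise-linear surface and by weights of the learning objects. For $q$ control objects and $l$ classes, it represents an arbitrary matrix of estimates by $ql$ operators. We study how many operators are really needed. Suppose that $q\ge2$ and that the control objects differ from one another and from the learning objects. The model is then complete exactly when no two classes coincide or are complementary on the learning sample. In that case, provided $q\ge\log_2 l$, the number of operators needed is within absolute constant factors of $q\rho$, where $\rho$ is the largest ratio of size to rank among sets of class vectors. For every $q\ge2$, the worst case over complete models has order $ql/\log l$, both for piecewise-linear surfaces and for hyperplanes.

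## INTRODUCTION

In the algebraic approach to recognition, an algorithm works in two stages. A recognition operator produces a numerical matrix, with one row for each of $q$ control objects and one column for each of $l$ classes. A decision rule then converts the matrix into answers. A family of operators is *complete* if linear combinations of its members give every numerical matrix.

Zhuravlev [16, Theorem 10] showed that completeness yields an error-free algorithm under any well-defined decision rule. His Theorem 11 asserts completeness of the model with piecewise-linear separating surfaces, provided that no class is contained in another on the learning sample. The error-free algorithm comes from an expansion in a basis, which takes $ql$ operators.

Later work went in several directions. Dzyuba [8] and Lysenok [14] proved correctness theorems for linear closures of models with separating hyperplanes, so the passage to hyperplanes is not in itself new here. For estimates calculation algorithms, the synthesis of correct algorithms was studied in [13, 17], and D'yakonov [7] found an unimprovable bound on the degree of a correct polynomial. For separation models the degree is already one, and the remaining measure of size is the number of operators. We know of no earlier general bound below $ql$ on the number needed to represent all matrices.

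This paper shows that the number is governed by a density $\rho$ of the learning information. Throughout, the $q\ge2$ control objects are distinct and lie outside the learning sample. For complete models we obtain the following.

- With piecewise-linear surfaces and $q\ge\log_2l$, the number has order $q\rho$ in **every** individual problem.
- With either surfaces or hyperplanes, the worst case has order $ql/\log l$.
- With $l\ge3$ disjoint classes, each present in the learning sample, $4q$ hyperplane operators suffice.

We also find the exact condition for completeness. Proper inclusions between classes are harmless. Complementary classes must be excluded, although the hypothesis printed in [16] allows them.

Several tools are borrowed. We compare tangent spaces as in Terracini's lemma; see [15] for its relation to matroid unions. We degenerate these spaces in the spirit of Draisma [5] and of Baum's hyperplanes through a few chosen points [2]. We pass from an open set of matrices to all matrices by the doubling argument of Blekherman and Teitler [3]. The geometric input consists of Sylvester–Gallai theorems [1, 4, 6, 11]. The main new step is Theorem 9, which arranges the degenerations so that dense and sparse groups of classes are handled by the same operators.

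Chapter I contains the definitions and the main theorem. Chapter II finds the form of an operator and proves the lower bound. Chapter III reduces upper bounds to combinatorial objects called schedules. Chapter IV constructs short schedules and completes the proof.

## CHAPTER I. STATEMENT OF THE PROBLEM. THE MAIN THEOREM

### § 1. The Separation Models

The learning objects $S_1,\dots,S_m$ and the control objects $S'_1,\dots,S'_q$ are points of $\mathbb R^n$. We always assume that $q\ge2$, that the control objects are distinct, and that none of them is a learning object. Logarithms are to base 2, and $[l]=\{1,\dots,l\}$.

The class $K_j$ is described by the vector $a_j\in\{-1,1\}^m$, where $a_{jt}=1$ exactly when $S_t\in K_j$.

An operator is specified by a surface $R(x)=0$ and a weight vector $\gamma\in G$. Here $G\subseteq(0,\infty)^m$ is any fixed set with nonempty interior. The constraint $\gamma_t\ge c>0$ of [16] is one example. Put $\sigma_t=1$ if $R(S_t)>0$ and $\sigma_t=-1$ otherwise. Put $h_i=1$ if $R(S'_i)>0$ and $h_i=0$ otherwise. Let

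$$A_j^+=\sum_{t:\ \sigma_t=a_{jt}}\gamma_t,\qquad A_j^-=\sum_{t:\ \sigma_t\ne a_{jt}}\gamma_t .$$

As in [16, formula (54)], the matrix of the operator has entries

$$B_{ij}=\frac{A_j^+}{A_j^-+1}\quad\text{if }h_i=1,\qquad B_{ij}=\frac{A_j^-}{A_j^++1}\quad\text{if }h_i=0. \tag{1}$$

The model $\mathfrak M_P$ allows all piecewise-linear $R$. Its submodel $\mathfrak M_H$ allows only hyperplanes.

### § 2. Length of a Model. Density of the Learning Information

**Definition 1.** The *length* of a complete model is the least $N$ such that every real $q\times l$ matrix is a linear combination of at most $N$ matrices (1) of that model. The lengths of $\mathfrak M_P$ and $\mathfrak M_H$ are denoted by $L_P$ and $L_H$.

**Definition 2.** For $J\subseteq[l]$, let $\operatorname{rk}J$ be the rank of $\{a_j:j\in J\}$. The *density* of the learning information is

$$\rho=\max_{\varnothing\ne J\subseteq[l]}\frac{|J|}{\operatorname{rk}J}.$$

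**Theorem 1.** *Each of the models $\mathfrak M_P$, $\mathfrak M_H$ is complete if and only if*

$$a_j\ne\pm a_k\quad\text{for all }j\ne k. \tag{2}$$

*Under condition (2), the following hold, with $C=2^{27}$.*

1°. $L_H\ge L_P\ge(q-1)\max\limits_{J\ne\varnothing}\dfrac{|J|}{\operatorname{rk}J+1}\ge\dfrac{(q-1)\rho}{2}$.

2°. $L_P\le C\,(q\rho+\min\{q,\rho\}\log l)$ *and* $L_H\le Cq\,(\rho+\log l)$.

3°. $L_H\le4q\,\min\Big\{\lceil\rho\rceil^2,\ \sum\limits_{i=1}^l\dfrac{2}{1+\log i}\Big\}$.

The proof ends in § 3 of Chapter IV. We have not tried to optimize $C$.

**Corollary 1.** *If (2) holds and $q\ge\log l$, then $q\rho/4\le L_P\le2Cq\rho$.*

The condition $q\ge\log l$ holds whenever the classes cut out distinct subsets of the control sample.

**Corollary 2.** *For given $q$ and $l$, the maxima of $L_P$ and of $L_H$ over problems satisfying (2) lie between*

$$(1-o(1))\frac{(q-1)l}{\log l}\quad\text{and}\quad(8+o(1))\frac{ql}{\log l},$$

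*where $l\to\infty$, uniformly in $q\ge2$.*

**Proof.** The upper bound follows from 3°. For the lower bound, take the least odd $m$ with $\binom m{(m-1)/2}\ge l$, so that $m=(1+o(1))\log l$. Let the classes meet the learning sample in distinct sets of size $(m-1)/2$, and apply 1° with $J=[l]$. These classes satisfy both (2) and the hypothesis of [16]. ∎

**Corollary 3.** *If $l\ge3$ and every class has a learning object belonging to no other class, then $\frac34(q-1)\le L_P\le L_H\le4q$.*

**Proof.** On these $l$ objects the vectors $a_j$ form a matrix with $1$ on the diagonal and $-1$ elsewhere. Its eigenvalues are $2$ and $2-l$. Hence the $a_j$ are independent and $\rho=1$. Apply 1° and 3°. ∎

Recall that a decision rule is well-defined if, for every control sample, it sends some numerical matrix to the true information matrix. Under (2), the upper bounds of Theorem 1 therefore bound the number of operators in an error-free algorithm, for every such rule. The lower bound cannot be avoided in this generality, since a rule may give the true answer on one prescribed matrix only. Particular rules may admit shorter error-free algorithms.

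## CHAPTER II. THE FORM OF AN OPERATOR. THE LOWER BOUND

### § 1. Differences of Two Operators

For $w=(u,z)\in\mathbb R\times\mathbb R^m$, define the rational map $\varphi=(\varphi_1,\dots,\varphi_l)$ by

$$\varphi_j(u,z)=\frac{\langle z,a_j\rangle}{u^2-\langle z,a_j\rangle^2}.$$

It satisfies $\varphi(\tau w)=\tau^{-1}\varphi(w)$ for $\tau\ne0$. Write $\Gamma=\sum_t\gamma_t$ and $\sigma\gamma=(\sigma_t\gamma_t)_t$. Then $A_j^++A_j^-=\Gamma$ and $A_j^+-A_j^-=\langle\sigma\gamma,a_j\rangle$, so

$$\frac{A_j^+}{A_j^-+1}-\frac{A_j^-}{A_j^++1}=\frac{(\Gamma+1)(A_j^+-A_j^-)}{(A_j^++1)(A_j^-+1)}=4(\Gamma+1)\,\varphi_j(\Gamma+2,\sigma\gamma).$$

Let $h\otimes v$ denote the matrix $(h_iv_j)$. The matrix (1) becomes

$$B=\mathbf 1\otimes b+4(\Gamma+1)\,h\otimes\varphi(\Gamma+2,\sigma\gamma), \tag{3}$$

where $b\in\mathbb R^l$ depends only on $\sigma$ and $\gamma$.

**Definition 3.** A vector $h\in\{0,1\}^q$ is *available* in a model if the model has two surfaces with the same $\sigma$ whose control vectors $h',h''$ satisfy $h'-h''=h$.

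Every unit vector $e_i$ is available in $\mathfrak M_H$. To see this, choose a linear form $\xi$ whose value at $S'_i$ is taken at no other learning or control object. Then use $R(x)=\xi(x)-\xi(S'_i)\pm\delta$ with small $\delta>0$.

Every $h\in\{0,1\}^q$ is available in $\mathfrak M_P$. For $h\ne0$, use $R(x)=\delta-\min_{i:\,h_i=1}\|x-S'_i\|_1$ together with a hyperplane that has all objects on its negative side. For $h=0$, use one surface twice.

**Theorem 2.** *If $h$ is available, there is a nonempty open set $U_h$ in the domain of $\varphi$ such that, for every $w\in U_h$, the matrix $h\otimes\varphi(w)$ is a linear combination of two operators.*

**Proof.** Give the two surfaces the same weights $\gamma$. By (3), the difference of the two operators is a nonzero multiple of $h\otimes\varphi(\Gamma+2,\sigma\gamma)$. Let $U_h$ consist of the points $(u,z)$ for which

$$\tau=\tfrac12(u-\langle\sigma,z\rangle)>0\quad\text{and}\quad\gamma=\sigma z/\tau\in\operatorname{int}G .$$

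This set is open and nonempty. Each of its points equals $\tau(\Gamma+2,\sigma\gamma)$, so homogeneity of $\varphi$ gives the claim. ∎

### § 2. Necessary Conditions

**Theorem 3.** *If $\mathfrak M_P$ is complete, then (2) holds, and $L_P(\operatorname{rk}J+1)\ge(q-1)|J|$ for every nonempty $J\subseteq[l]$.*

**Proof.** Take a combination of $N$ operators with nonzero coefficients, and subtract its last row from the other rows. By (3) and homogeneity, the resulting $(q-1)\times l$ matrix has the form

$$\sum_{s=1}^N\tilde h_s\otimes\varphi(w_s),\qquad\tilde h_s\in\{-1,0,1\}^{q-1}. \tag{4}$$

By completeness, every $(q-1)\times l$ matrix has this form with $N\le L_P$. If $a_j=\pm a_k$, then $\varphi_j=\pm\varphi_k$, so columns $j$ and $k$ of (4) obey a fixed linear relation. This is impossible, which proves (2).

The coordinates $\varphi_j(u,z)$ with $j\in J$ depend only on $u$ and on the orthogonal projection of $z$ to the span of $\{a_j:j\in J\}$. There are finitely many choices of $N$ and of the $\tilde h_s$. Thus $\mathbb R^{(q-1)|J|}$ is covered by finitely many smooth images of open sets of dimension at most $L_P(\operatorname{rk}J+1)$. If this number were less than $(q-1)|J|$, all the images would have measure zero. ∎

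Two nonempty complementary classes satisfy the hypothesis of [16, Theorem 11] but violate (2). Inequality (68) in the proof given there fails in this case.

## CHAPTER III. SCHEDULES

From now on (2) is assumed, so no two of the vectors $a_j$ are proportional.

### § 1. From Schedules to Operators

Let $X\subseteq[l]$, and let $\pi$ be a linear map defined on $\mathbb R^m$. Write $\operatorname{rk}_\pi J$ for the rank of $\{\pi a_j:j\in J\}$. In the rest of the paper, $h_1,h_2,\dots$ denote vectors in $\mathbb R^q$.

**Definition 4.** A family of sets $T_j\subseteq[N]$, $j\in X$, is a *schedule of length $N$ for $(X,\pi)$* if it has the following property. Let $h_1,\dots,h_N\in\mathbb R^q$ be arbitrary. For $j\in X$, let $V_j\subseteq\mathbb R^q$ be any subspace with no nonzero vector orthogonal to all $h_s$, $s\in T_j$. Then for generic $z_1,\dots,z_N\in\mathbb R^m$ the system

$$\sum_{j\in X}\frac{\langle h_s,y_j\rangle}{\langle z_s,a_j\rangle^2}\,\pi a_j=0\quad(s=1,\dots,N),\qquad y_j\in V_j, \tag{5}$$

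has only the zero solution.

Here "generic" means outside a proper algebraic subset. It suffices to find one suitable tuple $(z_s)$ with nonzero denominators, since the minors of (5) are rational functions of the $z_s$. A schedule remains a schedule when $N$ is increased. The empty set has a schedule of length $0$.

**Theorem 4.** *Let $(T_j)$ be a schedule of length $N$ for $([l],\mathrm{id})$. Let $h_1,\dots,h_N$ be available vectors lying in a subspace $V\subseteq\mathbb R^q$, and suppose that $\{h_s:s\in T_j\}$ spans $V$ for every $j$. Then every matrix with all columns in $V$ is a linear combination of at most $4N$ operators.*

**Proof.** Consider the rational map

$$\Phi(w_1,\dots,w_N)=\sum_{s=1}^Nh_s\otimes\varphi(w_s)\in V\otimes\mathbb R^l .$$

We have $\varphi_j(0,z)=-1/\langle z,a_j\rangle$, whose gradient in $z$ is $a_j/\langle z,a_j\rangle^2$. Suppose that a matrix with columns $y_j\in V$ is orthogonal to the image of $d\Phi$ at the point $w_s=(0,z_s)$. Then the $y_j$ solve (5) with $V_j=V$. For generic $z_s$ they therefore vanish, and $d\Phi$ is onto.

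This point need not correspond to admissible weights. However, it shows that a minor of $d\Phi$ of order $l\dim V$ is a nonzero rational function. Hence $d\Phi$ is also onto at some point of the open set $U=\prod_sU_{h_s}$. So $\Phi(U)$ contains a ball of $V\otimes\mathbb R^l$, with center $M_0$, say. By Theorem 2, each matrix in this ball is a combination of at most $2N$ operators.

Any $M\in V\otimes\mathbb R^l$ equals $\delta^{-1}((M_0+\delta M)-M_0)$. For small $\delta>0$, both matrices on the right lie in the ball. ∎

### § 2. Two Operations on Schedules

**Definition 5.** A set $I\subseteq X$ is *closed in $X$* if no $a_j$ with $j\in X\setminus I$ lies in the span of $\{a_i:i\in I\}$.

Closedness refers to the vectors $a_j$ themselves, and not to their images under $\pi$.

**Theorem 5 (adding a step).** *Let $I$ be closed in $X$, with $\operatorname{rk}_\pi I=|I|$. Let $(T'_j)$ be a schedule of length $N$ for $(X',\pi)$, where $X'\subseteq X$, and put $T'_j=\varnothing$ for $j\in X\setminus X'$. Then the sets*

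$$T_j=T'_j\cup\{N+1\}\quad(j\in I),\qquad T_j=T'_j\quad(j\in X\setminus I)$$

*form a schedule of length $N+1$ for $(X,\pi)$.*

**Proof.** Let $h_s$ and $V_j$ be as in Definition 4 for $(T_j)$. Put $V'_j=V_j\cap h_{N+1}^\perp$ for $j\in I$, and $V'_j=V_j$ otherwise. No nonzero vector of $V'_j$ is orthogonal to all $h_s$, $s\in T'_j$. In particular, $V'_j=0$ outside $X'$. Fix generic $z_1,\dots,z_N$. The first $N$ equations of (5) then have only the zero solution with $y_j\in V'_j$.

Since $I$ is closed, there is $z^0$ such that, for $j\in X$, we have $\langle z^0,a_j\rangle=0$ exactly when $j\in I$. Since the vectors indexed by $I$ are independent, there is $z^1$ with $\langle z^1,a_j\rangle=1$ for all $j\in I$.

Put $z_{N+1}=z^0+\tau z^1$ and multiply the last equation by $\tau^2$. As $\tau\to0$, it tends to

$$\sum_{j\in I}\langle h_{N+1},y_j\rangle\,\pi a_j=0 .$$

By independence of the $\pi a_j$, this forces $y_j\in V'_j$ for all $j$. So the limiting system has only the zero solution. Injectivity of a linear map is an open condition, so the same holds for small $\tau\ne0$. ∎

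**Theorem 6 (parallel composition).** *Let $D\subseteq X$, and let $\pi'$ be $\pi$ followed by the quotient by the span of $\{\pi a_j:j\in D\}$. Schedules of length $N$ for $(D,\pi)$ and for $(X\setminus D,\pi')$ together form a schedule of the same length $N$ for $(X,\pi)$.*

**Proof.** A generic tuple $(z_s)$ is suitable for both schedules. Applying the quotient map to (5) gives $y_j=0$ for $j\notin D$. What remains of (5) then gives $y_j=0$ for $j\in D$. ∎

### § 3. Schedules with Small Constants

Let $g$ be the least length of a schedule for $([l],\mathrm{id})$ with all $T_j$ nonempty. We use two known results.

**(E)** (Edmonds [9].) Let $p$ be a positive integer. A finite family of vectors with $|J|\le p\operatorname{rk}J$ for all subfamilies $J$ can be partitioned into $p$ independent families.

**(H)** (Hansen [11], Bonnice and Edelstein [4]; see [10, Corollary 1.1].) A finite set of pairwise nonproportional nonzero real vectors of rank at least $2k-1$ contains $k$ independent vectors whose span contains no other vector of the set.

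**Theorem 7.** $g\le\lceil\rho\rceil^2$ *and* $g\le\sum_{i=1}^l2/(1+\log i)$.

**Proof.** Apply Theorem 5 with $X'=X\setminus I$. It shows that $g\le N$ whenever $[l]$ can be exhausted in $N$ steps, each of which removes an independent set closed in the current remainder.

I. Put $p=\lceil\rho\rceil$, and partition $[l]$ into independent sets $B_1,\dots,B_p$ by (E). For each $i\ge2$, consider the $j\in B_i$ whose vectors lie in the span of the vectors of $B_1$. Their coordinate matrix in the basis $B_1$ has a nonzero maximal minor. So they can be assigned distinct elements $f(j)\in B_1$ at which they have nonzero coordinates. By (2), each such $a_j$ also has a nonzero coordinate at some $f'(j)\ne f(j)$.

Draw all arcs $f(j)\to f'(j)$. The resulting graph on $B_1$ has outdegrees at most $p-1$. Each of its subgraphs therefore has a vertex of degree at most $2p-2$, and so it has a proper coloring with $2p-1$ colors. No color class contains both $f(j)$ and $f'(j)$. Hence every color class is closed.

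Thus $B_1$ is removed in at most $2p-1$ steps. Repeating the argument with the remaining sets takes at most $(2p-1)+(2p-3)+\dots+1=p^2$ steps in all.

II. Suppose that $i$ elements remain and that their rank is $r$. A vector in their span is determined by a suitable set of $r$ coordinates, and the span contains $2i$ distinct sign vectors $\pm a_j$. Hence $r\ge1+\log i$. By (H), one step can remove at least $(1+\log i)/2$ elements.

Number the elements $l,l-1,\dots,1$ in order of removal, and divide the unit cost of each step equally among the elements it removes. The element numbered $i$ is charged at most $2/(1+\log i)$. ∎

## CHAPTER IV. SHORT SCHEDULES. PROOF OF THE MAIN THEOREM

### § 1. Points on Special Lines

For a finite set $W$ in a real projective space, a line is *special* if it contains at least three points of $W$. We need the following rank bound.

**(D)** (Dvir, Saraf and Wigderson [6, Corollary 1.4].) Suppose that a real matrix has $c$ columns, at most $a$ nonzero entries in each row, and at least $\kappa$ nonzero entries in each column. Suppose also that the supports of any two columns share at most $t$ rows. Then its rank is at least $c-c\,t\,a(a-1)/\kappa$.

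The next statement follows from (D) by the Latin square and pruning arguments of [1].

**Theorem 8.** *Let $|W|\le\nu$, let $Z\subseteq W$ satisfy $|Z|\ge\nu/16>0$, and let $\kappa$ be a positive integer. Suppose that, for every $v\in Z$, at least $32\kappa$ other points of $W$ lie on special lines through $v$. Then at least half of the points of $Z$ lie in a vector subspace of dimension at most $36\nu/\kappa$.*

**Proof.** On the points of $W$ in each special line, fix a Latin square operation $*$ with $v*v=v$. Such squares exist in every order at least 3 [12]. For $u\ne v$, the points $v,u,v*u$ are distinct.

For each $v\in Z$, choose $32\kappa$ points $u\ne v$ on special lines through $v$, and record the ordered triples $(v,u,v*u)$. Any two entries of a triple, with their positions, determine the third. So each pair of points occurs in at most 6 triples.

Repeatedly delete a point lying in fewer than $\kappa$ remaining triples, together with those triples. At most $\kappa\nu\le16\kappa|Z|$ of the $32\kappa|Z|$ triples are lost. Each point is the first entry of at most $32\kappa$ triples, so at least $|Z|/2$ points of $Z$ survive.

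Choose vectors representing the $c\le\nu$ surviving points. Each surviving triple gives a linear relation among them with three nonzero coefficients. By (D) with $a=3$ and $t=6$, these relations have rank at least $c-36c/\kappa$. Hence the vectors span a space of dimension at most $36\nu/\kappa$. ∎

### § 2. Construction of a Short Schedule

**Theorem 9.** *For every integer $Q\ge1$, there is a schedule for $([l],\mathrm{id})$ with $|T_j|\ge Q$ for all $j$ and of length at most $2^{23}(2Q\rho+\log l+2)$.*

**Proof.** **1. The inductive statement.** Give each $j\in X$ a *demand* $d_j\in\{1,\dots,Q\}$ and a *mass* $\mu_j=Q+d_j$. Write $\mu(J)=\sum_{j\in J}\mu_j$. For integers $P,k\ge0$, say that $(X,\pi,d)$ has *type $(P,k)$* if

$$\operatorname{rk}_\pi X<2^k\quad\text{and}\quad\mu(J)\le P\operatorname{rk}_\pi J\quad\text{for all }J\subseteq X. \tag{6}$$

We prove by induction on $P+k$ that $(X,\pi)$ then has a schedule of length at most $2^{23}(P+k)$ with $|T_j|\ge d_j$. The theorem is the case $d_j=Q$, $P=\lceil2Q\rho\rceil$, $k=\lfloor\log l\rfloor+1$.

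If $P\le Q$ or $k=0$, then (6) forces $X=\varnothing$. So assume $P>Q$ and $k\ge1$, and put

$$r=2^k,\qquad p=P/Q>1,\qquad\kappa=2^{12}\lceil p\rceil .$$

**2. The critical set.** Define

$$e(J)=\mu(J)-(P-1)\operatorname{rk}_\pi J,\qquad E=\max_{J\subseteq X}e(J).$$

By (6), $0\le E<r$. The function $e$ is integer-valued and supermodular. As usual in matroid partition theory, its maximizers are therefore closed under intersection. Let $D$ be the smallest maximizer.

To *serve* $j$ means to decrease $d_j$ by one. Its mass becomes $Q+d_j$ if the new demand is positive, and $0$ otherwise. In either case the mass drops by at least one, and (6) is preserved. After each service we recompute $e$, $E$ and $D$. We use two facts.

(a) The set $D$ contains no element of mass $0$, because deleting such an element does not decrease $e$.

(b) Serving an element $j\in D$ decreases $E$ by at least one. Indeed, $e$ drops by at least one on every set containing $j$. The other sets were not maximizers, so they already had $e\le E-1$.

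**3. One round.** Suppose that all elements of $X$ have positive demand. Their masses exceed $Q$, so (6) gives

$$|J|\le p\operatorname{rk}_\pi J\quad\text{for all }J\subseteq X. \tag{7}$$

The set $X$ stays fixed during the round, so (7) stays valid. Starting from $I=\varnothing$, we add to $I$ one element of the current $D$ at a time and serve it immediately. The round stops as soon as

$$\operatorname{rk}_\pi D<r/2\quad\text{or}\quad|I|>2^{-23}r .$$

When $I$ is closed in $X$, the vectors $a_j$ with $j\in X\setminus I$ are nonzero modulo the span of $\{a_i:i\in I\}$. They define a set $W$ of projective points in the quotient space, and $|W|\le pr$ by (7). Call $j\in X\setminus I$ *free* if no other element of $X\setminus I$ gives the same point. We maintain three conditions:

1°. $I$ is closed in $X$.

2°. $\operatorname{rk}_\pi I=|I|$.

3°. At most $32\kappa|I|$ elements of $X\setminus I$ are not free.

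They hold for $I=\varnothing$ by (2). We show that another element can be added whenever the round has not stopped.

Since $e(D)\ge0$ and $P\ge2$, we have $\mu(D)\ge(P-1)r/2\ge Pr/4$. Masses are at most $2Q$, so $|D|\ge pr/8$. Discard from $D$ every $j$ for which $\pi a_j$ lies in the span of $\{\pi a_i:i\in I\}$, and then every element that is not free. By (7) and 3°, the number discarded is at most

$$(p+32\kappa)|I|\le2^{19}p\cdot2^{-23}r=pr/16 .$$

The remaining elements give a set $Z\subseteq W$ of at least $pr/16$ distinct points.

By (7), any subset of $Z$ with at least $|Z|/2$ points spans, in the quotient space, a subspace of dimension at least $r/32-|I|\ge r/64$. On the other hand, $36pr/\kappa\le36r/4096<r/64$. By Theorem 8 with $\nu=pr$, some point of $Z$ has fewer than $32\kappa$ other points of $W$ on special lines through it. Add the corresponding element $j$ to $I$.

Condition 1° is preserved because $j$ was free. Condition 2° is preserved by the choice of $Z$. To check 3°, suppose that a free element $i\ne j$ ceases to be free. Then some other element $i'$ gives the same point as $i$ after the further quotient by $a_j$. In $W$, the points of $i,i',j$ are collinear. They are distinct because $i$ and $j$ were free. So the point of $i$ lies on a special line through the point of $j$. Distinct free elements give distinct points, so there are fewer than $32\kappa$ such $i$. This proves 3°.

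**4. The number of rounds.** After each round, delete from $X$ the elements of demand $0$. By (a), this changes neither $E$ nor $D$. Perform rounds until $\operatorname{rk}_\pi D<r/2$. By (b), every round except possibly the last decreases $E$ by more than $2^{-23}r$. Since $0\le E<r$ throughout, there are at most $2^{23}$ rounds.

**5. The induction step.** After these rounds, $(D,\pi,d)$ has type $(P,k-1)$. Let $\pi'$ be as in Theorem 6. For $J\subseteq X\setminus D$, the inequality $e(D\cup J)\le e(D)$ reads

$$\mu(J)\le(P-1)\big(\operatorname{rk}_\pi(D\cup J)-\operatorname{rk}_\pi D\big)=(P-1)\operatorname{rk}_{\pi'}J .$$

So $(X\setminus D,\pi',d)$ has type $(P-1,k)$. By induction and Theorem 6, the remaining demands are met by a schedule of length at most $2^{23}(P+k-1)$.

Now go through the rounds in reverse order, and apply Theorem 5 to the set $I$ of each. Conditions 1° and 2° are its hypotheses. Each round adds one step to the schedule, and each service of $j$ adds one element to $T_j$. The resulting schedule meets the original demands and has length at most $2^{23}(P+k)$. ∎

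### § 3. Proof of Theorem 1

Since $\mathfrak M_H\subseteq\mathfrak M_P$, Theorem 3 shows that (2) is necessary for completeness of either model.

Assume (2). Fix a row $i$, and apply Theorem 4 to a schedule of length $g$, with all $h_s=e_i$ and $V=\mathbb Re_i$. Every matrix supported in row $i$ is then a combination of at most $4g$ hyperplane operators. Summing over the rows shows that both models are complete and that

$$L_P\le L_H\le4qg .$$

Assertion 1° now follows from Theorem 3, and assertion 3° from Theorem 7. Theorem 9 with $Q=1$ gives

$$L_P\le L_H\le2^{25}q(2\rho+\log l+2)\le2^{27}q(\rho+\log l). \tag{8}$$

With piecewise-linear surfaces, all rows can be treated at once. Take the schedule of Theorem 9 with $Q=q+\lceil\log l\rceil$, and let $N$ be its length. Choose $h_1,\dots,h_N$ independently and uniformly in $\{0,1\}^q$. A fixed nonzero linear form over $\mathbb F_2$ vanishes on all $h_s$, $s\in T_j$, with probability at most $2^{-Q}$. Since $l(2^q-1)2^{-Q}<1$, there is a choice for which every family $\{h_s:s\in T_j\}$ has rank $q$ over $\mathbb F_2$, and hence over $\mathbb R$.

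All these vectors are available in $\mathfrak M_P$. Theorem 4 with $V=\mathbb R^q$ gives

$$L_P\le2^{25}\big(2(q+\log l+1)\rho+\log l+2\big)\le2^{27}(q\rho+\rho\log l). \tag{9}$$

Inequalities (8) and (9) together give assertion 2°. ∎

Theorem 1 determines the order of $L_P$ when $\max\{q,\rho\}\ge\log l$, and the order of $L_H$ when $\rho\ge\log l$. It determines both when $\rho$ is bounded. We do not know whether the order is also $q\rho$ in the remaining ranges.
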